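# THE TRAINING COST OF BAYESIAN BILEVEL OPTIMIZATION, INSTANCE BY INSTANCE

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian bilevel optimization (BBO), each evaluation of a hyperparameter is a training run whose error falls with its length. We study how much training is needed in total. We allow any kernel on a finite hyperparameter set and any objective of bounded RKHS norm. Training errors are fixed in advance and obey a known bound, but are otherwise arbitrary.

Suppose this bound decays no faster than $N^{-1/2}$, the rate of convex SGD. Then the cost of tuning each objective is governed by a fractional covering program. One algorithm attains its value up to logarithmic factors. No algorithm that stays correct when the prior bounds are relaxed by an absolute constant can beat that value, by more than a constant factor, on any instance. For faster power laws this guarantee is impossible, and we find the optimal exponent of the loss. We also prove that deterministic algorithms, and algorithms with a single inner horizon, are polynomially suboptimal on some kernels.

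## 1 Introduction

Most of the cost of hyperparameter tuning lies in training models that are later discarded. Short runs are cheap but biased, and long runs are accurate but expensive. A tuner must therefore decide where to train and for how long.

Fu et al. (2024) formalized this trade-off as Bayesian bilevel optimization. They assume that the best achievable risk, as a function of the hyperparameter, lies in a reproducing kernel Hilbert space (RKHS). They treat the excess risk of training as evaluation noise, which is small but not centered. For $T$ outer rounds they recommend an inner horizon $N\asymp T$ for convex losses and $N\asymp T^2$ in a non-convex setting. These choices balance the terms of an upper bound. They leave the underlying question open: what is the least amount of training with which a given problem can be tuned, and how should it be spent?

The main difficulty is that bias does not average out. A kernel method combines many evaluations to predict one value, and their errors can reinforce each other. The size of this effect depends on the kernel, the objective and all the chosen horizons.

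Our approach starts from an easier task. A verifier is handed the objective and only has to confirm its minimizer by random spot checks. The cost of doing so is a linear program, and it bounds the cost of tuning from below. We prove that **finding a good hyperparameter costs essentially no more than verifying one, provided that training converges no faster than $N^{-1/2}$.** Our contributions, in the model of Section 3, are as follows.

1. We give an algorithm that is optimal on every instance, for every kernel and every such learning curve. Optimality holds up to logarithms, against competitors that tolerate a constant-factor relaxation of the prior bounds (Theorems 1 and 2).

2. We show that $N^{-1/2}$ is the exact threshold among power laws. At rate $N^{-1/p}$, verification cost $\tau$ implies tuning cost $\widetilde{\mathcal O}(\tau^{\max\{1,\,1/2+1/p\}})$, and this exponent is optimal (Theorem 3).

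3. We exhibit kernels of rank $d$ on which deterministic algorithms and single-horizon algorithms lose a factor $\widetilde\Omega(d)$ (Theorem 4).

4. We evaluate the program in two cases. For $p\ge2$, all of the tuning can be done for about the cost of one of the $T$ runs of Fu et al. (Corollary 5). For Matérn kernels with a quadratic minimum, we obtain the exact order (Corollary 6).

Appendix F extends the lower bound to algorithms with full first-order access to nonsmooth convex inner problems.

## 2 Related Work

**Multi-fidelity optimization.** Varying the training length underlies Hyperband (Li et al., 2017) and multi-fidelity GP-UCB (Kandasamy et al., 2016). Fiegel et al. (2020) prove minimax rates under local smoothness, and Poiani et al. (2024) treat unstructured stochastic arms. The closest result is that of de Montbrun & Gerchinovitz (2024). They give nearly matching function-dependent costs for deterministic certified optimization of Lipschitz functions, in terms of packing numbers. A kernel also allows extrapolation from distant points, and Theorem 4 shows that deterministic methods then cease to be optimal.

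**Kernel bandits.** For centered noise, Ma & Scarlett (2026) give a general minimax lower bound. Fiez et al. (2019) and Camilleri et al. (2021) obtain instance-dependent guarantees through experimental design, and we use their elimination scheme. Bias can be amplified by the square root of the dimension (Du et al., 2020; Lattimore et al., 2020). Bogunovic & Krause (2021) and Maran & Szepesvári (2026) bound this amplification for kernels. In these works the level of bias is given, whereas here the algorithm pays to reduce it.

**Randomization.** Our estimator uses multilevel Monte Carlo (Heinrich, 2001; Giles, 2008). Asi et al. (2021) and Paing & Jacot (2026) apply this technique to convex optimization with biased gradients. The latter also find a threshold at the Monte Carlo rate, beyond which optimization costs as much as one accurate gradient. Krieg (2026) compares randomized and deterministic global optimization from exact values. Our covering program is a weighted form of randomized certificate complexity (Aaronson, 2008).

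**Remark.** Elimination, multilevel sampling and covering lower bounds are established tools. The new step is a conversion of every fractional cover into an estimator, at a cost that we show cannot be improved beyond logarithms.

## 3 Preliminaries

Let $L(\lambda,\theta)$ be the risk of parameters $\theta$ under hyperparameter $\lambda$. We minimize
$$F(\lambda)=\min_{\theta\in\Theta}L(\lambda,\theta)$$
over a finite set $\Lambda$, for example a fine grid. Fix a minimizer $\lambda^*$ and write $\Delta(\lambda)=F(\lambda)-F(\lambda^*)$. A point is *$\varepsilon$-optimal* if $\Delta(\lambda)\le\varepsilon$.

Throughout, $\varepsilon\in(0,1)$ and $\delta\in(0,1/8]$. The notation $\widetilde{\mathcal O}$ hides powers of the logarithms of its argument, $|\Lambda|$, $1/\varepsilon$ and $1/\delta$.

### 3.1 Inner Level of BBO: Training Runs

Let $\eta_j=2^{-j}$ for integers $j\ge0$. A *run* $(\lambda,j)$ costs $N_j(\lambda)$ and returns a validation loss $Y(\lambda,j)$ with
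$$|Y(\lambda,j)-F(\lambda)|\le\eta_j. \tag{3.1}$$
We call $j$ the *level* of the run. The horizons $N_j(\lambda)\in[1,\infty)$ are known and nondecreasing in $j$. The learning curve $N^{-1/p}$ corresponds to $N_j=2^{pj}$. The table $Y$ is fixed before the tuner draws its random numbers.

**Remark 1.** Fixing the data sets and SGD seeds produces such a table, so data may be reused across runs. For convex losses, an excess risk bound such as Theorem 1 of Fu et al., together with Hoeffding's inequality and a union bound, gives (3.1) with high probability for $N_j=\widetilde{\mathcal O}(4^j)$. The non-convex rate that they state corresponds to $p=4$. Model parameters are obtained by one further run at the returned hyperparameter.

### 3.2 Outer Level of BBO: Tuning Algorithms

Let $k$ be a known kernel on $\Lambda$ with $k(\lambda,\lambda)\le1$. Write $k_x=k(x,\cdot)$, and let $\|\cdot\|$ be the RKHS norm. We scale the loss so that $\|F\|\le1$. At each step, an algorithm uses past answers and private randomness either to make a run or to stop and return a point. Its cost is the total cost of its runs.

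**Definition 1.** For $s\ge1$, an *$s$-instance* is a pair $(F,Y)$ with $\|F\|\le s$ and $|Y(\lambda,j)-F(\lambda)|\le s\eta_j$ for all runs. An *instance* is a $1$-instance. An algorithm is *$s$-correct* if, on every $s$-instance, it returns an $\varepsilon$-optimal point with probability at least $1-\delta$.

### 3.3 The Covering Program

A run $(x,j)$ *detects* a function $h$ if $|h(x)|>\eta_j$. Weights $m(x,j)\ge0$ *cover* $h$ if the runs that detect $h$ have total weight at least $1$.

**Definition 2.** The set of relevant perturbations of $F$ is
$$\mathcal A_s=\{h:\ \|h\|\le1,\ \ s|h(\lambda)-h(\lambda^*)|>\Delta(\lambda)+2\varepsilon\ \text{ for some }\lambda\}.$$
The *verification cost* is
$$\tau_s(F,\varepsilon)=\inf\Big\{\sum_{x,j}m(x,j)N_j(x):\ m\text{ covers every }h\in\mathcal A_s\Big\}.$$
We write $\widetilde\tau_s(F,\varepsilon)$ for the same infimum with $N_j$ replaced by
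$$\widetilde N_j(x)=\max_{j/2\le i\le j}4^{j-i}N_i(x).$$

Both values are finite. They vanish if $\mathcal A_s$ is empty and are at least $1$ otherwise. We call training *slow* if $N_{j+1}(x)\ge4N_j(x)$ for all $x$ and $j$. In that case $\widetilde N=N$ and $\widetilde\tau_s=\tau_s$. Slow training includes the convex rate of Remark 1 and all power laws with $p\ge2$.

## 4 Main Results

### 4.1 The Cost of Verification

The first theorem identifies $\tau_s$ as the cost for an algorithm that may be designed with $F$ in mind.

**Theorem 1.** *Let $(F,Y)$ be an instance and $s\ge1$.*

*(a) Every $(s+1)$-correct algorithm spends at least $\tau_s(F,\varepsilon)/4$ on $(F,Y)$ with probability at least $1/2$.*

*(b) Some $s$-correct algorithm, depending on $F$, has expected cost at most $2\log(1/\delta)\,\tau_{2s+2}(F,\varepsilon)$ on $(F,Y)$.*

The proof of (a) charges only the longest run at each hyperparameter, so resuming from checkpoints does not evade it.

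### 4.2 The Cost of Tuning

Our main theorem removes the knowledge of $F$.

**Theorem 2.** *Algorithm 1 receives only $k$, the horizons, $\varepsilon$ and $\delta$. On every instance, with probability at least $1-\delta$, it returns an $\varepsilon$-optimal point at cost at most*
$$C\,\widetilde\tau\,\log^2(2+\widetilde\tau)\;R\log\frac{2R|\Lambda|}{\delta},$$
*where $\widetilde\tau=\widetilde\tau_{96}(F,\varepsilon)$, $R=\lceil\log_2(2/\varepsilon)\rceil$ and $C$ is an absolute constant. In particular:*

*(a) For slow training the cost is $\widetilde{\mathcal O}(\tau_{96})$. On every instance, this matches up to logarithms the lower bound of Theorem 1 for all $97$-correct algorithms.*

*(b) For $N_j=2^{pj}$ with fixed $0<p<2$, the cost is $\widetilde{\mathcal O}(\tau_{96}^{1/2+1/p})$.*

**Proof Sketch of Theorem 2.** By duality, a cover $m$ yields linear estimators of all relevant differences of $F$. Their bias is small, and their coefficients are all dominated by $m$. Evaluating these estimators exactly would need a run at every point of the support of $m$, so we sample instead. Each level-$j$ value is written as a prediction plus increments over the levels $j/2\le i\le j$. Level $i$ is sampled $4^{j-i}$ times as often as level $j$, which equalizes the variances. A short online regression supplies the prediction. For slow training, each added level costs no more than level $j$ itself.

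**Remark 2.** For worst-case statements, the relaxation can be traded for a constant in $\varepsilon$. When $F=Y=0$, the proof of Theorem 1(a) with $s=1$ uses only $1$-instances. Moreover, $\tau_{96}(F,\varepsilon)\le\tau_1(0,\varepsilon/192)$ for every $F$, because every $h\in\mathcal A_{96}$ has $\max h-\min h>\varepsilon/48$. For every kernel and slow training, the minimax cost therefore lies between $\tau_1(0,\varepsilon)/4$ and $\widetilde{\mathcal O}(\tau_1(0,\varepsilon/192))$.

Neither $\widetilde N$ nor $\log|\Lambda|$ can be removed from Theorem 2.

**Theorem 3.** *Let $s\ge1$, and let the horizons be independent of $\lambda$.*

*(a) Suppose $j/2\le i\le j$ and $2^{j-i}\ge64s$. Put $\varepsilon=\eta_i/4$. There is a kernel with $\log|\Lambda|=\mathcal O(j)$ such that $\tau_s(F,\varepsilon)\le6N_j$ for all $F$, while every $1$-correct algorithm spends at least $c\,4^{j-i}N_i/(s^2j)$ on some instance. Here $c>0$ is absolute.*

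*(b) Suppose $N_j=4^j$ and $\varepsilon=1/10$. For the linear kernel on $\{\pm d^{-1/2}\}^d$, we have $\tau_s(F,\varepsilon)=\mathcal O(s^2d)$ for all $F$, while every $1$-correct algorithm spends at least $d^2/1000$ on some instance.*

*Both lower bounds hold with probability at least $1/2$.*

For $N_j=2^{pj}$ with $p<2$, taking $j=2i$ in (a) shows that the exponent $1/2+1/p$ is optimal. Among power laws, instance optimality for all kernels, in the sense of Theorem 2(a), is thus possible exactly when $p\ge2$.

### 4.3 Deterministic and Fixed Horizons

**Theorem 4.** *Let $N_j=2^{pj}$ with $p\ge2$, and let $d\ge64$ be a power of two. There is a kernel of rank $d$ with $\log|\Lambda|=\mathcal O(\log^2d)$ for which the following holds whenever $1/(4\sqrt d)\le\varepsilon\le1/4$. All $F$ and $s$ satisfy $\tau_s(F,\varepsilon)\le6(4s\sqrt d/\varepsilon)^p$. Yet a cost of at least*
$$\frac{c_p\,d}{(\log d)^{2+p/2}}\Big(\frac{\sqrt d}{\varepsilon}\Big)^p$$
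*is incurred on some instance, with probability at least $1/2$, by:*

*(a) every deterministic $1$-correct algorithm;*

*(b) when $\varepsilon=1/(4\sqrt d)$, every randomized $1$-correct algorithm whose runs all use one level fixed in advance.*

**Comparison with previous works.** Part (a) covers every deterministic acquisition rule, however it adapts its horizons. Part (b) covers every prescription for a single inner horizon, whatever the outer algorithm.

**Practical insights: The Inner Horizon as a Distribution.** In general no single inner horizon is optimal. The covering program gives a joint distribution over hyperparameters and horizons. Each long run drawn from it is accompanied by geometrically more short runs. The schedule resembles Hyperband's, but here the long runs are placed at random in order to measure the bias of the short ones.

## 5 Examples

Let $\gamma_T=\max_{x_1,\dots,x_T}\frac12\log\det\big(I+[k(x_a,x_b)]_{a,b\le T}\big)$ be the maximum information gain.

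**Corollary 5.** *Let $N_j=2^{pj}$ with $p\ge2$. If $6s^2\gamma_T\le\varepsilon^2T$, then $\tau_s(F,\varepsilon)\le(8T)^{p/2}\log_4(8T)$ for every $F$.*

Fu et al. reach accuracy of order $\sqrt{\gamma_T/T}$ with $T$ runs of length about $T^{p/2}$. Algorithm 1 reaches it with $\widetilde{\mathcal O}(T^{p/2})$ steps in total. The cost falls from $T^2$ to $T$ for $p=2$, and from $T^3$ to $T^2$ for $p=4$.

For the kernel of Theorem 4 with $\varepsilon=1/4$, one can take $T=\mathcal O(d\log d)$, since $\gamma_T\le\frac d2\log(1+T)$. Deterministic algorithms then need $\widetilde\Omega(T^{1+p/2})$ steps. The total of Fu et al. is therefore nearly optimal in the worst case among deterministic methods, and saving the factor $T$ requires randomization.

**Corollary 6.** *Let $k$ be a Matérn-$\nu$ kernel and $N_j=2^{pj}$ with $p\ge2$. Let $\Lambda$ be the coarsest dyadic grid in $[0,1]^d$ of mesh at most $\varepsilon^{1+1/\nu}$. Suppose that $\lambda^*\in[1/4,3/4]^d$ and, for constants $c_1,c_2>0$,*
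$$c_1|\lambda-\lambda^*|^2-\varepsilon\le\Delta(\lambda)\le c_2|\lambda-\lambda^*|^2+\varepsilon\qquad(\lambda\in\Lambda).$$
*Then, as $\varepsilon\to0$ with $k,d,p,s,c_1,c_2$ fixed,*
$$\tau_s(F,\varepsilon)\asymp\begin{cases}\varepsilon^{-p-d(1/\nu-1/2)},&\nu<2,\\ \varepsilon^{-p\nu/(2\nu-2)},&\nu\ge2.\end{cases}$$

The final training run costs $N_{\rm fin}\asymp\varepsilon^{-p}$. Under these assumptions, tuning is asymptotically cheaper than that one run exactly when $\nu>2$. For $\nu=5/2$ it costs $\widetilde{\mathcal O}(N_{\rm fin}^{5/6})$. At $p=2$, the exponents agree with those known for centered noise on Hölder classes (Polyak & Tsybakov, 1990; Wang et al., 2018).

## 6 Conclusion

For training no faster than $N^{-1/2}$, one covering program determines the cost of BBO on every instance, up to logarithms and a constant relaxation of the prior bounds. For faster power laws, tuning can be polynomially harder than verification. The results concern the returned hyperparameter rather than cumulative regret, and they assume known bounds on the norm and the learning curve. Adapting to unknown bounds, and finding the minimax cost of each individual kernel under fast training, are left open.

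## References

- S. Aaronson. Quantum certificate complexity. *JCSS*, 2008.
- E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.
- H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.
- I. Bogunovic, A. Krause. Misspecified Gaussian process bandit optimization. *NeurIPS*, 2021.
- R. Camilleri, J. Katz-Samuels, K. Jamieson. High-dimensional experimental design and kernel bandits. *ICML*, 2021.
- K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, Y. Singer. Online passive-aggressive algorithms. *JMLR*, 2006.
- É. de Montbrun, S. Gerchinovitz. Certified multi-fidelity zeroth-order optimization. *SIAM/ASA J. Uncertain. Quantif.*, 2024.
- D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.
- S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.
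- C. Fiegel, V. Gabillon, M. Valko. Adaptive multi-fidelity optimization with fast learning rates. *AISTATS*, 2020.
- T. Fiez, L. Jain, K. Jamieson, L. Ratliff. Sequential experimental design for transductive linear bandits. *NeurIPS*, 2019.
- S. Fu, F. He, X. Tian, D. Tao. Convergence of Bayesian bilevel optimization. *ICLR*, 2024.
- M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.
- S. Heinrich. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, 2001.
- K. Kandasamy, G. Dasarathy, J. Oliva, J. Schneider, B. Póczos. Gaussian process bandit optimisation with multi-fidelity evaluations. *NeurIPS*, 2016.
- D. Krieg. Randomized versus deterministic optimization for convex and symmetric input classes. arXiv:2611.37642, 2026.
- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
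- L. Li, K. Jamieson, G. DeSalvo, A. Rostamizadeh, A. Talwalkar. Hyperband. *JMLR*, 2017.
- C. Ma, J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.
- D. Maran, C. Szepesvári. Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967, 2026.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- A. Paing, A. Jacot. Convex optimization is free when accuracy is expensive. arXiv:2609.35418, 2026.
- R. Poiani, R. Degenne, E. Kaufmann, A. Metelli, M. Restelli. Optimal multi-fidelity best-arm identification. *NeurIPS*, 2024.
- B. Polyak, A. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Probl. Inf. Transm.*, 1990.
- N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting. *ICML*, 2010.
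- Y. Wang, S. Balakrishnan, A. Singh. Optimization of smooth functions with noisy observations: local minimax rates. *NeurIPS*, 2018.

## A Algorithms

Fix an active set $\Lambda_r$, an anchor $\lambda_r\in\Lambda_r$, a tolerance $b>0$ and an integer $J\ge0$. The *design problem* has variables $m(x,j)\ge0$ and $w_\lambda(x,j)$ for $\lambda\in\Lambda_r$. They are indexed by the runs $(x,j)$ with $x\in\Lambda$ and $\widetilde N_j(x)<2^J$. All these runs have $j\le J$, because $\widetilde N_j\ge2^{j-1}$. The constraints, for all $\lambda\in\Lambda_r$, are
$$\sum_{x,j}m(x,j)\widetilde N_j(x)\le2^J,\qquad \eta_j|w_\lambda(x,j)|\le b\,m(x,j), \tag{A.1}$$
$$\Big\|k_\lambda-k_{\lambda_r}-\sum_{x,j}w_\lambda(x,j)k_x\Big\|+\sum_{x,j}\eta_j|w_\lambda(x,j)|\le b. \tag{A.2}$$
This is a second-order cone feasibility problem. It is feasible for large $J$: use weights $+1$ at $\lambda$ and $-1$ at $\lambda_r$, at a level with $2\eta_j\le b$.

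**Algorithm 1: Tuning by covering.** Let $\Lambda_1=\Lambda$, and let $G$ be the least odd integer with $G\ge8\log(2R|\Lambda|/\delta)$. For $r=1,\dots,R$:

1. Set $b=2^{-r-2}$ and pick any $\lambda_r\in\Lambda_r$.
2. Solve the design problem for the least feasible $J$.
3. Call Algorithm 2 independently in $G$ groups of $44(J+1)$ calls. Let $E_\lambda$ be the median of the group means of $Z_\lambda$.
4. Set $\Lambda_{r+1}=\{\lambda\in\Lambda_r:E_\lambda\le\min_{\lambda'\in\Lambda_r}E_{\lambda'}+4b\}$.

Return any point of $\Lambda_{R+1}$.

**Algorithm 2: One multilevel sample.** For each $j\le J$, put $i_j=\lceil j/2\rceil$ and do the following.

1. *Prediction.* Start with $g=0$. For each $x$, draw an independent Poisson process on $[0,1]$ of rate $4^{i_j}m(x,j)$. Process the arrivals in time order. At an arrival for $x$, make the run $(x,i_j)$ and update
$$g\leftarrow g+\operatorname{sign}\big(Y(x,i_j)-g(x)\big)\,e_j(g,x)\,k_x,\qquad e_j(g,x)=\big(|Y(x,i_j)-g(x)|-\eta_{i_j}\big)_+.$$
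Let $g_j$ be the time average of $g$ over $[0,1]$.

2. *Correction.* Define $V_{x,j,i_j}=Y(x,i_j)-g_j(x)$, and $V_{x,j,i}=Y(x,i)-Y(x,i-1)$ for $i_j<i\le j$. Draw independent $P_{x,j,i}\sim\mathrm{Poisson}(4^{j-i}m(x,j))$. Whenever $P_{x,j,i}>0$, make the one or two runs that determine $V_{x,j,i}$.

For every $\lambda\in\Lambda_r$, return
$$Z_\lambda=\sum_{x,j:\,m(x,j)>0}w_\lambda(x,j)\Big(g_j(x)+\sum_{i=i_j}^{j}\frac{P_{x,j,i}}{4^{j-i}m(x,j)}V_{x,j,i}\Big).$$

## B Proof of Theorem 1

**Lemma 7.** *If $h\in\mathcal A_s$, no point is $\varepsilon$-optimal for both $F+sh$ and $F-sh$.*

*Proof.* After changing the sign of $h$ if necessary, $s(h(\lambda)-h(\lambda^*))>\Delta(\lambda)+2\varepsilon$ for some $\lambda$. For every $x$,
$$\big[(F+sh)(x)-(F+sh)(\lambda^*)\big]+\big[(F-sh)(x)-(F-sh)(\lambda)\big]=2\Delta(x)-\Delta(\lambda)+s\big(h(\lambda)-h(\lambda^*)\big).$$
The right side exceeds $2\varepsilon$, so one bracket exceeds $\varepsilon$. □

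*Proof of (a).* For $h\in\mathcal A_s$, let the table $Y_\pm$ equal $F\pm sh$ on runs that detect $h$, and equal $Y$ on all other runs. Both pairs $(F\pm sh,Y_\pm)$ are $(s+1)$-instances. If the algorithm stops on $(F,Y)$ without detecting $h$, then with the same random seed it returns the same point on both pairs. By Lemma 7, this has probability at most $2\delta\le1/4$.

Suppose that the event $\mathcal E=\{\text{cost}<\tau_s/4\}$ has probability greater than $1/2$. Put
$$m(x,j)=4\Pr(\mathcal E\text{ holds and }j\text{ is the highest level run at }x).$$
If a run at $x$ detects $h$, so does the highest run at $x$. Hence $m$ covers $\mathcal A_s$. Its cost is at most $4\,\mathbb E[\text{cost}\cdot\mathbf 1_{\mathcal E}]<\tau_s$, a contradiction. □

*Proof of (b).* Take a cover $m$ of $\mathcal A_{2s+2}$ of cost at most $2\tau_{2s+2}$. Make each run $(x,j)$ an independent $\mathrm{Poisson}(m(x,j)\log(1/\delta))$ number of times. If every answer is within $\eta_j$ of $F(x)$, return $\lambda^*$. Otherwise, run all of $\Lambda$ at a level with $2s\eta_j\le\varepsilon$ and return the best point. The second stage never occurs on $(F,Y)$, which gives the cost bound.

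Now let $(F',Y')$ be an $s$-instance for which $\lambda^*$ is not $\varepsilon$-optimal. Put $h=(F'-F)/(s+1)$. Then $\|h\|\le1$ and $(s+1)(h(\lambda^*)-h(\lambda))>\Delta(\lambda)+\varepsilon$ for some $\lambda$, so $h\in\mathcal A_{2s+2}$. With probability at least $1-\delta$, some sampled run detects $h$. That run has $|Y'(x,j)-F(x)|\ge(s+1)|h(x)|-s\eta_j>\eta_j$, so it triggers the second stage, which is always correct. □

## C Proof of Theorem 2

### C.1 From a Cover to Linear Estimators

The next lemma adapts the duality of optimal recovery (see Donoho, 1994) to fractional covers.

**Lemma 8.** *Let $u$ lie in the RKHS and $b>0$. Suppose a finitely supported $m$ covers every $h$ with $\|h\|\le1$ and $\langle u,h\rangle\ge b$. Then some $w$ satisfies $\eta_j|w(x,j)|\le b\,m(x,j)$ and*
$$\Big\|u-\sum_{x,j}w(x,j)k_x\Big\|+\sum_{x,j}\eta_j|w(x,j)|\le b.$$

*Proof.* Let $h$ range over the unit ball and $w$ over the box $\eta_j|w|\le bm$. Define
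$$\Phi(h,w)=\langle u,h\rangle-\sum_{x,j}w(x,j)h(x)+\sum_{x,j}\eta_j|w(x,j)|.$$
Minimizing each coordinate gives
$$\min_w\Phi(h,w)=\langle u,h\rangle-b\sum_{x,j}m(x,j)\Big(\frac{|h(x)|}{\eta_j}-1\Big)_+.$$
This is at most $b$ if $\langle u,h\rangle\le b$. Otherwise write $\langle u,h\rangle=tb$ with $t>1$. Since $m$ covers $h/t$, the runs with $|h(x)|>t\eta_j$ have weight at least $1$. The sum is then at least $t-1$, so the minimum is again at most $b$.

Both domains are compact and convex, and $\Phi$ is continuous, affine in $h$ and convex in $w$. By the minimax theorem, some $w$ has $\max_h\Phi(h,w)\le b$. This is the claim. □

**Lemma 9.** *In phase $r\le R$, suppose that $\Delta\le16b$ on $\Lambda_r$. If $\widetilde\tau=0$, the phase makes no runs. Otherwise $2^J\le8\widetilde\tau$.*

*Proof.* Since $r\le R$, we have $\varepsilon<16b$. Suppose $\|h\|\le1$ and $h(\lambda)-h(\lambda_r)\ge b$ for some $\lambda\in\Lambda_r$. Then some $x\in\{\lambda,\lambda_r\}$ satisfies
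$$96|h(x)-h(\lambda^*)|\ge48b>\Delta(x)+2\varepsilon,$$
so $h\in\mathcal A_{96}$. Thus every finitely supported cover of $\mathcal A_{96}$ meets the hypothesis of Lemma 8 for each $u=k_\lambda-k_{\lambda_r}$.

If $\widetilde\tau=0$, the zero cover makes $J=0$ feasible, and this value of $J$ permits no runs.

Otherwise, let $J_0$ be the least integer with $2^{J_0}\ge4\widetilde\tau$. Take a cover of $\widetilde N$-cost at most $2\widetilde\tau$. Its runs with $\widetilde N_j(x)\ge2^{J_0}$ have total weight at most $1/2$. Delete them and double the other weights. The result is a cover of cost at most $4\widetilde\tau\le2^{J_0}$. By Lemma 8, $J_0$ is feasible, so $2^J\le2^{J_0}\le8\widetilde\tau$. □

### C.2 Bias, Variance and Cost of One Sample

**Lemma 10.** *On every instance, Algorithm 2 satisfies*
$$|\mathbb EZ_\lambda-(F(\lambda)-F(\lambda_r))|\le b,\qquad\operatorname{Var}Z_\lambda\le11(J+1)b^2.$$
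*Its cost is bounded by a compound Poisson variable with jumps at most $2^{J+1}$ and mean at most $(J+6)2^J$.*

*Proof.* **Bias.** Conditionally on the predictions, the increments telescope, and the mean of $Z_\lambda$ is $\sum_{x,j}w_\lambda(x,j)Y(x,j)$. The bias bound follows from (3.1), (A.2) and $\|F\|\le1$.

**Prediction error.** Consider an update with $e=e_j(g,x)>0$ and sign $\sigma$. By (3.1), $\sigma(F(x)-g(x))\ge e$. Therefore
$$\|g+\sigma ek_x-F\|^2\le\|g-F\|^2-2e^2+e^2k(x,x)\le\|g-F\|^2-e^2.$$
The values $e^2$ thus sum to at most $\|F\|^2\le1$ over all arrivals. Writing $g^{(t)}$ for the state at time $t$, the compensation formula for Poisson processes gives
$$\mathbb E\int_0^1\sum_x4^{i_j}m(x,j)\,e_j(g^{(t)},x)^2\,dt\le1.$$
Since $e_j(\cdot,x)^2$ is convex, Jensen's inequality yields
$$\mathbb E\sum_xm(x,j)\,e_j(g_j,x)^2\le\eta_{i_j}^2. \tag{C.1}$$
The potential argument used here is the passive-aggressive analysis of Crammer et al. (2006).

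**Variance.** The conditional mean does not depend on the predictions, and $4^{j-i}=\eta_i^2/\eta_j^2$. Hence
$$\operatorname{Var}Z_\lambda=\mathbb E\sum_{x,j}q(x,j)\sum_{i=i_j}^j\frac{V_{x,j,i}^2}{\eta_i^2},\qquad q(x,j)=\frac{\eta_j^2w_\lambda(x,j)^2}{m(x,j)}.$$
Constraint (A.1) gives both $q\le b^2m$ and $q\le b\eta_j|w_\lambda|$. The latter and (A.2) give $\sum q\le b^2$.

For $i>i_j$ we have $|V_{x,j,i}|\le3\eta_i$. For $i=i_j$ we have $V_{x,j,i}^2\le2\eta_i^2+2e_j(g_j,x)^2$. Using (C.1),
$$\operatorname{Var}Z_\lambda\le9(J+1)b^2+2b^2\sum_{j\le J}\eta_{i_j}^{-2}\,\mathbb E\sum_xm(x,j)e_j(g_j,x)^2\le11(J+1)b^2.$$

**Cost.** Each Poisson event costs at most $2N_j(x)<2^{J+1}$. Since $i_j\le j-i_j+1$, the prediction step for $(x,j)$ has mean cost at most $4m(x,j)\widetilde N_j(x)$. Each of the $\lfloor j/2\rfloor+1$ correction levels has mean cost at most $2m(x,j)\widetilde N_j(x)$. Summing and applying (A.1) finishes the proof. □

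### C.3 Completing the Proof

Condition on the past at the start of a phase. By Lemma 10 and Chebyshev's inequality, each group mean is within $b$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, the median fails to be within $b$ with probability at most $e^{-G/8}$. Hence, except with probability $\delta/(2R)$,
$$|E_\lambda-(F(\lambda)-F(\lambda_r))|\le2b\quad\text{for all }\lambda\in\Lambda_r. \tag{C.2}$$

Let $n=44(J+1)G$, $\mu=n(J+6)2^J$ and $U=2^{J+1}$. By Lemma 10, the cost $S$ of the phase satisfies $\mathbb E\exp(S/U)\le\exp((e-1)\mu/U)$. Therefore
$$\Pr(S>3\mu)\le e^{-\mu/U}\le e^{-3n}\le\delta/(2R).$$
With probability at least $1-\delta$, both (C.2) and $S\le3\mu$ hold in all phases.

On this event, we claim that $\lambda^*\in\Lambda_r$ and $\Delta\le2^{2-r}$ on $\Lambda_r$ for all $r\le R+1$. This holds for $r=1$ because $|F|\le1$. Given the claim for $r$, inequality (C.2) shows that $\lambda^*$ survives and that every survivor has $\Delta\le8b=2^{1-r}$. This proves the claim, and the output has $\Delta\le2^{1-R}\le\varepsilon$.

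Since $2^{2-r}=16b$, Lemma 9 applies in every phase. Summing the bounds $3\mu$ gives the stated cost. Part (a) follows from $\widetilde N=N$.

For (b), write $\tau=\tau_{96}$ and assume $\tau>0$. Take a cover of $N$-cost at most $2\tau$, delete its runs with $N_j>4\tau$, and double the rest. As in Lemma 9, the result is a cover of $N$-cost at most $4\tau$. On its support,
$$\widetilde N_j/N_j\le2^{(2-p)j/2}\le(4\tau)^{1/p-1/2}.$$
Hence $\widetilde\tau\le(4\tau)^{1/2+1/p}$. □

## D Proofs of Theorems 3 and 4

### D.1 Two Lemmas on Orthogonal Arrays

Let $d$ be a power of two and $2\le t\le d/2$. Evaluate all polynomials of degree below $2t$ at all points of $\mathbb F_d$, and keep one fixed bit of each value. Converting bits to signs gives a set $\Lambda_{d,t}\subset\{\pm d^{-1/2}\}^d$ of size at most $d^{2t}$. A uniform point $X$ of this set has $2t$-wise independent uniform signs. Consequently,
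$$\mathbb E(v\cdot X)^2=\frac{|v|^2}{d},\qquad\mathbb E(v\cdot X)^4\le\frac{3|v|^4}{d^2},\qquad\mathbb E(v\cdot X)^{2t}\le\Big(\frac{2t|v|^2}{d}\Big)^t. \tag{D.1}$$
We use the kernel $k(x,y)=x\cdot y$, for which $x\mapsto v\cdot x$ has norm $|v|$.

**Lemma 11.** *On $\Lambda_{d,t}$ or on the full cube, if $s\eta_j\le\varepsilon/(2\sqrt d)$, then $\tau_s(F,\varepsilon)\le6N_j$ for all $F$.*

*Proof.* If $h(x)=v\cdot x$ lies in $\mathcal A_s$, then $|v|>\varepsilon/s$. By (D.1) and the Paley–Zygmund inequality, $|h(X)|\ge|v|/(2\sqrt d)>\eta_j$ with probability at least $3/16$. Spreading weight $6$ uniformly over the level-$j$ runs therefore covers $h$. □

The next argument follows the adaptive sensing lower bound of Arias-Castro et al. (2013).

**Lemma 12.** *Let $\Lambda=\Lambda_{d,t}$ with $d\ge64$, let $0<\alpha\le d^{-1/2}$, and put $\varepsilon=\alpha/4$. Call a run informative if $\eta_j<2\alpha$. On some instance, with probability at least $1/2$, a given $1$-correct algorithm makes at least $d/(3200\log(200|\Lambda|))$ informative runs.*

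*Proof.* Put $\sigma^2=\alpha^2/(128\log(200|\Lambda|))$ and $n=\lfloor\sigma^2d/(25\alpha^2)\rfloor$. Draw $z$ uniformly from $\Lambda$ and, independently, $g\sim\mathcal N(0,\sigma^2I)$. Set $F(x)=(g-\alpha z)\cdot x$. Informative runs return $F(x)$, and all other runs return $0$.

The event $\mathcal G=\{\max_x|g\cdot x|\le\alpha/8\}$ has probability at least $0.99$. On it, (D.1) gives $|g|\le\alpha\sqrt d/8$. Thus $\|F\|\le1$ and $|F|\le2\alpha$, so $(F,Y)$ is an instance. On $\mathcal G$, every $\varepsilon$-optimal $\hat\lambda$ also satisfies $z\cdot\hat\lambda\ge1/2$.

Abort the algorithm before its $(n+1)$-st informative run. Let $P_z$ be the law of the transcript given $z$, and let $P_0$ be its law when $F(x)=g\cdot x$. After Gram–Schmidt orthogonalization, each informative run reveals at most one new independent Gaussian coordinate. If $\Pi$ projects onto the span of the informative points, the chain rule gives
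$$\mathrm{KL}(P_0\,\|\,P_z)=\frac{\alpha^2}{2\sigma^2}\mathbb E_0|\Pi z|^2.$$
The average over $z$ is at most $\alpha^2n/(2\sigma^2d)\le1/50$. By Pinsker's inequality, the average total variation distance is at most $1/10$.

Under $P_0$ the output is independent of $z$, so $z\cdot\hat\lambda\ge1/2$ has probability at most $4/d$. Therefore
$$\Pr(\mathcal G\text{ and at most }n\text{ informative runs})\le\delta+4/d+1/10<0.3.$$
Some pair $(g,z)$ in $\mathcal G$ gives the required instance. □

### D.2 Proof of Theorem 3

*(a)* Let $d$ be the largest power of two with $\sqrt d\le2^{j-i}/(8s)$. Then $d\ge64$ and $d\ge4^{j-i}/(128s^2)$. Take $\Lambda=\Lambda_{d,2}$ and $\alpha=\eta_i$. Lemma 11 gives $\tau_s\le6N_j$. Since $j\le2i$, we have $\alpha\sqrt d\le1$, so Lemma 12 applies. Every informative run has level at least $i$ and therefore costs at least $N_i$.

*(b)* Lemma 11 bounds $\tau_s$. For the lower bound we use Assouad's method. Draw $z$ uniformly from the cube, and set
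$$F(x)=-z\cdot x,\qquad Y(x,j)=F(x)+\eta_j\xi_{x,j},$$
where the $\xi_{x,j}$ are independent with density $\cos^2(\pi\xi/2)$ on $[-1,1]$. The derivative of the square root of this density has squared $L_2$ norm $\pi^2/4$. The density and its shift by $u$ therefore have Hellinger affinity at least $1-\pi^2u^2/8$.

Flipping one sign of $z$ shifts each answer by $2/d$. The two laws of a new level-$j$ answer thus have affinity at least $1-5N_j/d^2$. Repeated runs reveal nothing.

Abort the algorithm before its cost exceeds $W=d^2/1000$, and return a uniform point in that case. By induction on the remaining budget, the two transcript laws have affinity at least $1-5W/d^2=1-1/200$. Their total variation distance is then at most $1/10$. Hence each sign of the output differs from that of $z$ with probability at least $0.45$.

An $\varepsilon$-optimal point has at most a $1/20$ fraction of wrong signs. If $q$ is the probability of finishing within cost $W$, it follows that $0.45\le(1-q)/2+q/20+\delta$. Thus $q<1/2$, and the same holds for some fixed pair $(z,Y)$. □

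### D.3 Proof of Theorem 4

Take $\Lambda=\Lambda_{d,t}$ with $t=\log_2d$. Lemma 11 gives the bound on $\tau_s$. Put $\alpha=4\varepsilon$ and $\mu=2^{p+1}\sqrt{2t/d}$. By (D.1) and Markov's inequality,
$$\Pr(|v\cdot X|>\mu)\le d^{-2p-2}\qquad(|v|\le1). \tag{D.2}$$
Call a run *long* if $\eta_j<\alpha\mu$. A long run costs at least $(\alpha\mu)^{-p}$, which is of order $(\sqrt d/\varepsilon)^p(\log d)^{-p/2}$. Note also that $(\alpha\mu)^{-p}\le d^p$. Below we hide a nearly orthogonal direction inside the errors, as in Du et al. (2020).

*(a)* Suppose the algorithm spends less than $(d/4)(\alpha\mu)^{-p}$ on $F=Y=0$. It then makes fewer than $d/4$ long runs, and fewer than $d^{p+1}$ runs in all. Let $\Pi$ project onto the orthogonal complement of the points of the long runs.

Since $\mathbb E(1-|\Pi X|^2)<1/4$, we have $|\Pi X|^2>1/2$ with probability greater than $1/2$. By (D.2) and a union bound, some $z\in\Lambda$ has $|\Pi z|^2>1/2$ and $|x\cdot\Pi z|\le\mu$ at every queried $x$.

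The function $h(x)=\alpha\,x\cdot\Pi z$ has norm at most $1$, and none of the runs made detects it. Hence $h$ and $-h$ both admit tables that give the same transcript. But $h$ has mean zero on $\Lambda$ and $h(z)>2\varepsilon$, so no point is $\varepsilon$-optimal for both. This contradicts correctness.

*(b)* Here $\alpha=d^{-1/2}$. If the fixed level is long, Lemma 12 forces $\Omega(d/\log^2d)$ long runs, which gives the bound.

Otherwise, draw $z$ uniformly and set $F(x)=-\alpha z\cdot x$. At the fixed level, answer $0$ when $|z\cdot x|\le\mu$ and $F(x)$ elsewhere. Consider the first $d^{p+1}$ runs that the algorithm makes when all answers are zero. They are independent of $z$, so by (D.2) they form the true transcript except with probability $d^{-p-1}$. An output independent of $z$ is $\varepsilon$-optimal with probability at most $2/d$. The algorithm thus stops within $d^{p+1}$ runs with probability at most $\delta+d^{-p-1}+2/d<1/2$. Each run costs at least $1$, which gives the bound for some $z$. □

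## E Proofs of Corollaries 5 and 6

*Proof of Corollary 5.* Choose $x_1,\dots,x_T$ greedily by largest posterior variance, with unit noise variance. The information gain identity (Srinivas et al., 2010) gives $\sum_t\log(1+\sigma_{t-1}^2(x_t))\le2\gamma_T$. Posterior variances decrease and are at most $1$, so $\max_\lambda\sigma_T^2(\lambda)\le3\gamma_T/T$. By the Cauchy–Schwarz inequality,
$$h(\lambda)^2\le\sigma_T^2(\lambda)\Big(\|h\|^2+\sum_th(x_t)^2\Big).$$
Every $h\in\mathcal A_s$ has $\max|h|>\varepsilon/s$, so $\sum_th(x_t)^2\ge1$.

Let $J$ be least with $4^J\ge2T$. Points with $|h(x_t)|\le\eta_J$ contribute at most $1/2$ to this sum. Every other point has $\eta_j<|h(x_t)|\le2\eta_j$ for some $1\le j\le J$. Placing weight $8\eta_j^2$ on $(x_t,j)$ for all $t\le T$ and $1\le j\le J$ therefore covers $h$. The cost is $8T\sum_{j=1}^J2^{(p-2)j}\le J(8T)^{p/2}$. □

*Proof of Corollary 6.* The Matérn RKHS on $\mathbb R^d$ is $H^{\nu+d/2}$ with an equivalent norm. Functions on $\Lambda$ extend to it without increase of norm. Constants below may depend on all the fixed parameters.

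**Lower bound.** Fix a smooth $\varphi$ supported in the open unit ball, with $\varphi(0)=\partial_1\varphi(0)=1$. For a small $c_3$ and all $r\le1$, the function $h_y=c_3r^\nu\varphi((\cdot-y)/r)$ has norm at most $1$. Every run that detects it lies within distance $r$ of $y$ and costs $\Omega(r^{-\nu p})$. Let $A$ be a large constant.

If $\nu<2$, take $r=(A\varepsilon)^{1/\nu}$, so that $r=o(\sqrt\varepsilon)$. There are $\Omega((\sqrt\varepsilon/r)^d)$ grid points $y$ that are $2r$-separated and satisfy $r\le|y-\lambda^*|\le\sqrt\varepsilon$. Each has $h_y(y)-h_y(\lambda^*)=c_3A\varepsilon>(c_2+3)\varepsilon$, so $h_y\in\mathcal A_s$. The supports are disjoint, so the covering costs add.

If $\nu\ge2$, take $y=\lambda^*$ and $r^{\nu-1}=A\sqrt\varepsilon$. Choose a multiple $t$ of the mesh in $[\sqrt\varepsilon/2,\sqrt\varepsilon]$. Then $t/r\le1/A$, so
$$h_y(\lambda^*+te_1)-h_y(\lambda^*)\ge c_3r^{\nu-1}t/2>(c_2+3)\varepsilon.$$
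Thus $h_y\in\mathcal A_s$ and $\tau_s=\Omega(r^{-\nu p})$.

**A sampling inequality.** Fix a power of two $n_0>\nu$. Suppose $\|h\|\le1$, and $|h|\le r^\nu$ on the grid of mesh $r/n_0$ in a cube $Q$ of side $r\le1$. We claim that, on $Q$,
$$|h|\le Cr^\nu,\qquad\text{and}\qquad|\nabla h|\le Cr^{\nu-1}\ \text{ if }\nu>1. \tag{E.1}$$

To see this, split the Fourier transform of $h$ at frequency $1/r$. By the Cauchy–Schwarz inequality, the high-frequency part satisfies (E.1), and the derivatives of order $q=\lfloor\nu\rfloor+1$ of the low-frequency part are $\mathcal O(r^{\nu-q})$. Taylor's theorem then gives a polynomial $P$ of degree below $q$ such that $h-P$ satisfies (E.1). Finally, $P=\mathcal O(r^\nu)$ on the grid. By equivalence of norms on polynomials, after rescaling $Q$, the polynomial $P$ also satisfies (E.1).

**Upper bound.** Put $\rho_0=\sqrt\varepsilon$ if $\nu<2$, and $\rho_0=\varepsilon^{\nu/(4\nu-4)}$ otherwise. Let $\rho$ range over $\rho_0,2\rho_0,4\rho_0,\dots$, up to the first value above $\sqrt d$. For each $\rho$, let $r$ be the largest power of two with $r\le c_4\rho^{2/\nu}$, where $c_4$ is small.

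Take the dyadic cubes of side $r$ in $[0,1]^d$ that meet the ball of radius $\rho$ about $\lambda^*$. Put weight $1$ on each point of their grids of mesh $r/n_0$, at the first level with $\eta_j\le r^\nu$. These points lie in $\Lambda$ when $\varepsilon$ is small.

Suppose that $\|h\|\le1$ and that none of these runs detects $h$. For small $c_4$, (E.1) gives
$$s|h(\lambda)-h(\lambda^*)|\le\min\{c_1/4,1\}\,\rho^2\qquad\text{whenever }|\lambda-\lambda^*|\le\rho.$$
If $|\lambda-\lambda^*|>\rho_0$, the smallest admissible $\rho$ makes the right side at most $c_1|\lambda-\lambda^*|^2$. If $|\lambda-\lambda^*|\le\rho_0$ and $\nu<2$, it is at most $\varepsilon$. If $|\lambda-\lambda^*|\le\rho_0$ and $\nu\ge2$, the gradient bound gives
$$s|h(\lambda)-h(\lambda^*)|\le sCc_4^{\nu-1}\sqrt\varepsilon\,|\lambda-\lambda^*|\le c_1|\lambda-\lambda^*|^2+\varepsilon.$$
Hence $h\notin\mathcal A_s$, and the weights form a cover. Its cost is
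$$\mathcal O\Big(\sum_\rho\big(1+\rho^{d(1-2/\nu)}\big)\rho^{-2p}\Big).$$
The term $\rho=\rho_0$ dominates and has the stated order. □

## F Extension to First-Order Access

We now let the tuner see inside training, so that warm starts and weight sharing are allowed. Fix $2\le p<\infty$. In a *convex $\ell_p$ problem*, $\Theta$ is the unit ball of $\ell_p^D$ for some $D$, and each $L(\lambda,\cdot)$ is convex and $1$-Lipschitz in $\|\cdot\|_p$. An oracle call at $(\lambda,\theta)$ returns the exact value and a subgradient in $\theta$.

Mirror descent has error at most $C_pN^{-1/p}$ after $N$ calls, uniformly in $D$ (Nemirovski & Yudin, 1983). When $\|F\|\le1$, Theorem 2 therefore uses $\widetilde{\mathcal O}(\tau_{96})$ calls, with $\tau$ computed for $N_j=2^{pj}$. The next theorem matches this for every $F$, in the worst case over inner problems.

**Theorem 13.** *Suppose an algorithm returns an $\varepsilon$-optimal hyperparameter with probability at least $1-\delta$ on every convex $\ell_p$ problem whose objective has norm at most $s+1$. Let $\|F\|\le1$, and let $K\ge2$ be an integer. If the algorithm stops within $K$ calls with probability at least $1/2$ on every problem with objective $F$, then*
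$$\tau_s(F,\varepsilon)\le6(8s)^pK(1+\log K).$$

*Proof.* We use a multiscale version of the hard function of Nemirovski and Yudin. Put $H=\sum_{i\le K}1/i$ and $a_i=(iH)^{-1/p}/2$ for $i\le K$, so that $\|a\|_p=1/2$.

**Construction.** Independently for each $\lambda$, draw i.i.d. uniform coordinates $c_1,\dots,c_K\in\{1,\dots,D\}$. Define
$$g_n(\theta)=\max_{i\le n}(\theta_{c_i}+a_i),\qquad g_0=-\infty.$$
For real $u$, let $n(u)$ be the largest $n\le K$ with $a_n\ge2|u|$, or $0$ if there is none. Put $f_u=\max\{u,g_{n(u)}\}$.

Then $\min_\Theta f_u=u$. Indeed, set $\theta_{c_i}=-a_i-|u|$ for $i\le n(u)$, keeping the smallest value at a repeated coordinate, and set the other coordinates to zero. This point has norm at most $1/2+n(u)^{1/p}|u|\le1$, and $g_{n(u)}(\theta)\le u$.

For $\|h\|\le1$, let $\mathcal P_h$ be the problem $L(\lambda,\theta)=F(\lambda)+f_{sh(\lambda)}(\theta)$. Its objective is $F+sh$. Its oracle returns the gradient of the first maximizing affine piece.

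**An auxiliary experiment.** Answer the $n$-th call at $\lambda$ according to $F(\lambda)+g_n$, and abort before the $(K+1)$-st call overall. The $n$-th query $\theta$ at $\lambda$ is then independent of the coordinates $c_n,\dots,c_K$ of $\lambda$.

Choose $\zeta>0$ with $2\zeta\le a_K$ and $2\zeta\le a_i-a_{i+1}$ for all $i<K$. At most $\zeta^{-p}$ coordinates of a point of $\Theta$ have magnitude $\zeta$ or more. Let $\mathcal G$ be the event that, for every $\lambda$ and $n$, the $n$-th query at $\lambda$ has $|\theta_{c_i}|<\zeta$ for all $i\ge n$. This event fails with probability at most $|\Lambda|K^2/(D\zeta^p)$, which is below $1/16$ for large $D$.

On $\mathcal G$, if $n\le n(u)$, the $n$-th piece strictly exceeds $u$ and all later pieces at the $n$-th query. The auxiliary answer then equals the answer for $f_u$. Since $n(0)=K$, the experiment reproduces $\mathcal P_0$ on $\mathcal G$. Hence the event $\mathcal E$, that $\mathcal G$ holds and the algorithm stops within $K$ calls, has probability at least $7/16$.

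**Extracting a cover.** Let $n_\lambda$ be the number of calls at $\lambda$, and fix $h\in\mathcal A_s$. If $\mathcal E$ holds and $n_\lambda\le n(sh(\lambda))$ for all $\lambda$, the experiment also reproduces $\mathcal P_h$ and $\mathcal P_{-h}$. By Lemma 7, this has probability at most $1/4$. With probability at least $1/6$, therefore, $\mathcal E$ holds and some $\lambda$ with $n_\lambda\ge1$ satisfies
$$|h(\lambda)|>\frac{(n_\lambda H)^{-1/p}}{4s}.$$
Let $j_\lambda$ be the first level at which $\eta_j$ is at most the right side. Then $2^{pj_\lambda}\le(8s)^pn_\lambda H$. The weights
$$m(\lambda,j)=6\Pr(\mathcal E,\ n_\lambda\ge1,\ j_\lambda=j)$$
do not depend on $h$. They cover $\mathcal A_s$ and cost at most $6(8s)^pHK$. □
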